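\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Exact Outlier Identification under Heavy Contamination\\ from a Nearly Linear Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scoring rules with enlarged models estimate both a target distribution and the ratio of outliers, provided that the outliers overlap little with the model.
They require non-convex optimization, and we show that for a normal model in dimension $d$ the pseudo-spherical score with exponent $\gamma\le1$ has no local minimum unless the sample size is at least of order $\gamma d^2$.
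We then give a polynomial-time procedure that avoids both difficulties.
The target is any log-concave distribution, with unknown mean, covariance and shape, and the contamination ratio is any constant below one.
The outliers may follow any distribution of polynomially bounded range whose entropy, in a high-probability sense, exceeds the normal entropy of the target by $\widetilde O(\sqrt d)$.
From $\widetilde O(d)$ samples, the procedure labels every observation correctly with high probability.
Its estimates of the mean, covariance and contamination ratio therefore equal those of an oracle that knows the labels.
Up to logarithmic factors, neither the gap $\sqrt d$ nor the sample size $d$ can be reduced by any method.
The result also applies to linear regression with outliers in both the independent and dependent variables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large datasets are seldom clean, and they often have many variables.
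A robust method is then expected to fit the regular part of the data, to report how much of the data is irregular, and to point out the irregular observations.
It should do so in reasonable time, and from a sample not much larger than clean data would require.

Under arbitrary contamination \cite{Huber}, some bias is unavoidable.
Building on the density-power weights of Basu et al.~\cite{Basu}, Fujisawa and Eguchi \cite{FE} showed that the bias can be negligible even under heavy contamination if the outliers overlap little with the target.
Kanamori and Fujisawa \cite{KF} enlarged the model by a multiplicative constant.
This yields an estimate of the contamination ratio, and with it a rule for identifying outliers.
Their score is not convex.
They minimized it from multiple starting points, suggested that a small exponent $\gamma$ avoids bad local minima, and left the design of algorithms to future work.

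For arbitrary contamination, the computational problem has since been studied extensively.
Polynomial-time estimators for a small contamination ratio were found in \cite{DKKLMS,LRV}.
When the covariance is unknown, such estimators use at least about $d^2$ samples.
Statistical query lower bounds indicate that this is necessary even for estimation in spectral norm, for which $O(d)$ samples suffice with unlimited computation \cite{DKS17}.
Subquadratic sample sizes in regression are studied in \cite{Adil}.
When the inliers form only a fraction $\alpha$ of the data, a list of candidates can be computed from $d^{\mathrm{poly}(1/\alpha)}$ samples \cite{IK}.
The work closest to ours is that of Diakonikolas et al.~\cite{DKLPP}.
From $\widetilde O(d^2/\alpha^6)$ samples, they find $O(1/\alpha)$ groups, one of which contains most inliers and approximates their covariance to within $\mathrm{poly}(1/\alpha)$ in relative Frobenius norm.
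Also close is the approximation algorithm of Gao et al.~\cite{GSSV} for the minimum volume ellipsoid \cite{Rousseeuw}.
It allows arbitrary inliers, trades coverage against volume, and uses of order $d^2$ samples.
These results allow more general outliers than we do.
They leave open what can be computed in the setting for which the enlarged model was designed.

In this paper, we show that the quadratic sample size, the list and the bias all disappear when the outliers are slightly more diffuse than the target.
The required entropy gap is $\widetilde O(\sqrt d)$, so the gap per coordinate tends to zero.
No model is assumed for the outliers.
Theorem~\ref{thm:main} states that a polynomial-time procedure then recovers all labels from $\widetilde O(d)$ samples, at any fixed contamination ratio below one.
Theorem~\ref{thm:lower} shows that both orders are optimal up to logarithmic factors.
Theorem~\ref{thm:overlap} treats a weaker assumption, stated directly in terms of the score.

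The main difficulty is that $\widetilde O(d)$ samples are far too few to estimate an ellipsoid whose logarithmic volume is correct to within $\sqrt d$.
We construct a set that is essentially contained in such an ellipsoid, and never compute the ellipsoid itself.
Several ingredients are borrowed.
Recursive splitting comes from \cite{DKS18,DKLPP}, dimension halving from \cite{LRV}, and gradual preconditioning appears in \cite{KLSU}.
Polynomials of a covariance matrix were estimated from independent samples in \cite{ABH,KV}.
Our uniform bound for a kernel is akin to sampling bounds for the cut norm \cite{RV}.
That independence between outliers and inliers can reduce the sample size was shown for mean testing in \cite{CHLLN}.

Section~\ref{sec:scores} reviews the scoring rules, examines them in high dimensions, and states our assumptions.
Section~\ref{sec:method} presents the procedure and its properties.
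Section~\ref{sec:regression} deals with regression, and Section~\ref{sec:conclusion} concludes.
All proofs are in the appendix.

We write $\<f\>$ for $\int f(x)dx$ and $\|x\|_\Sigma^2$ for $x^T\Sigma^{-1}x$.
For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order.
The measures with densities $p,p_0,w$ are $P,P_0,W$.
The symbol $\widetilde O$ hides logarithmic factors, and $C$ denotes absolute constants.
We assume $d\ge2$.

\section{Scoring Rules in High Dimensions}
\label{sec:scores}

\subsection{Enlarged Models}

Let $x_1,\ldots,x_n\in\Rbb^d$ be independent samples from
\begin{align}
\label{eq:model}
 p(x)=c_0p_0(x)+(1-c_0)w(x),\qquad c_0\ge\alpha>0 .
\end{align}
The unobserved set of indices drawn from $p_0$ is denoted by $\mathcal I$.
Throughout, $p_0$ is log-concave with mean $\mu_0$ and covariance $\Sigma_0$.
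Let $p_\theta$ be the normal density with parameter $\theta=(\mu,\Sigma)$, and put $\theta_0=(\mu_0,\Sigma_0)$.
The leading case is $p_0=p_{\theta_0}$.

For $\gamma>0$, the density-power and pseudo-spherical scores are
\begin{align*}
 S_{\mathrm{power}}(f,g)=\gamma\<g^{1+\gamma}\>-(1+\gamma)\<fg^\gamma\>,\qquad
 S_{\mathrm{sphere}}(f,g)=-\frac{\<fg^\gamma\>}{\<g^{1+\gamma}\>^{\gamma/(1+\gamma)}} .
\end{align*}
The estimator of \cite{KF} minimizes $S_{\mathrm{power}}(\widetilde p,cp_\theta)$ over $\theta$ and $0<c\le1$, where $\widetilde p$ is the empirical distribution.
Its justification is that $\<wp_\theta^\gamma\>$ is small near $\theta_0$.
For the global minimizer to be the right one at any contamination ratio, the outliers must not fit another normal density well either.
We therefore measure the overlap by
\begin{align}
\label{eq:overlap}
 \varepsilon_\gamma=\sup_\theta
 \frac{S_{\mathrm{sphere}}(w,p_\theta)}{S_{\mathrm{sphere}}(p_{\theta_0},p_{\theta_0})}
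 \le\left(\frac{\<w^{1+\gamma}\>}{\<p_{\theta_0}^{1+\gamma}\>}\right)^{1/(1+\gamma)},
\end{align}
where the bound is H\"older's inequality.

\subsection{Sample Size Required by the Scores}

The dimension restricts $\gamma$ in two ways.
First, for clean normal data, the second moment of the weight $p_{\theta_0}(x)^\gamma$ is $(1+\gamma^2/(1+2\gamma))^{d/2}$ times its squared mean.
Thus $\gamma$ cannot be much larger than $d^{-1/2}$.
The second restriction holds for every dataset.
Non-existence of a global minimum is known (see \cite{gammalasso}), and the following proposition concerns local minima.

\begin{proposition}
\label{prop:nomin}
If
\[
 n<1+\frac{\gamma\,d(d-1)}{2(1+\gamma)},
\]
then $S_{\mathrm{sphere}}(\widetilde p,p_\theta)$ has no local minimum in $\theta$, and $S_{\mathrm{power}}(\widetilde p,cp_\theta)$ has no local minimum with $c<1$.
\end{proposition}

The proof is in Appendix~\ref{app:nomin}.
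With $\gamma=d^{-1/2}$, the enlarged model can report contamination only when $n$ is at least of order $d^{3/2}$, whatever optimizer is used.

\subsection{Diffuse Contamination}

Let $h_0=\frac12\log\det(2\pi e\Sigma_0)$ be the entropy of $p_{\theta_0}$.
Fix $0<\delta\le1/4$ and $\kappa\ge1$.
Our conditions on the outliers are
\begin{align}
 W\{x:\|x-\mu_0\|_{\Sigma_0}>\kappa\}&\le\delta/n, \tag{R}\label{eq:R}\\
 W\{x:-\log w(x)<h_0+\Delta\}&\le\delta/n. \tag{E}\label{eq:E}
\end{align}
Both are affine invariant.
The range $\kappa$ enters our bounds only through its logarithm.
We call $\Delta$ the \emph{entropy gap}.

Condition \eqref{eq:E} follows from smallness of the right side of \eqref{eq:overlap}.
Indeed, $\<p_{\theta_0}^{1+\gamma}\>\le e^{-\gamma h_0+\gamma^2d/4}$.
By Markov's inequality, \eqref{eq:E} holds with $\Delta=1/\gamma$ whenever
\begin{align}
\label{eq:renyi}
 \gamma\le d^{-1/2},\qquad \<w^{1+\gamma}\>\le\frac{\delta}{4n}\<p_{\theta_0}^{1+\gamma}\>.
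\end{align}

For example, let $w$ be any finite or continuous mixture of normal densities, each with $\det\Sigma\ge(1+\tau)^d\det\Sigma_0$.
By convexity, $\<w^{1+\gamma}\>\le(1+\tau)^{-\gamma d/2}\<p_{\theta_0}^{1+\gamma}\>$.
Hence the gap that we need is obtained with $\tau=\widetilde O(d^{-1/2})$.
The means and shapes of the components are free, subject to \eqref{eq:R}, and a component may be narrower than the target in most directions.

Such outliers need not have large Mahalanobis distances in the pooled data.
Let $B$ have eigenvalues $-1/2$ and $1/4$ with multiplicities $d/3$ and $2d/3$.
Mix the target $N_d(0,I+B)$ equally with outliers from $N_d(0,I-B)$.
The pooled covariance is $I$ and both groups have $\E\|x\|^2=d$, although the ratio of determinants is $(27/25)^{d/3}$.

\section{Robust Estimation using Nested Partitions}
\label{sec:method}

\subsection{Outlier Identification and Contamination Ratio Estimation}
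\label{subsec:procedure}

The procedure is given $\alpha$, $\kappa$ and $\delta$.
It does not use $\gamma$ or $\Delta$.
With a sufficiently large absolute constant $C_0$, put
\begin{gather*}
 \ell=\log(n\kappa/\delta),\qquad L=\lceil C_0\ell^3/\alpha\rceil,\qquad m=2\lfloor n/L^7\rfloor,\\
 D=L^3d,\qquad H=L^{10}d,\qquad N=L^3,\qquad \eta=\frac1{3L},\qquad
 \varphi(\lambda)=\eta\sum_{i=0}^{N-1}(1-\eta\lambda)^i .
\end{gather*}
The polynomial $\varphi$ approximates $1/\lambda$ on $[1/8,3L]$.

We cut the sample into two halves.
From each half we construct a subset of $\Rbb^d$, and we accept the observations of the other half that fall in it.
The set of accepted indices is $\widehat{\mathcal I}$, and the estimated contamination ratio is $1-\widehat c$, where $\widehat c=|\widehat{\mathcal I}|/n$.

The construction from one half is as follows.
Move the origin to its first observation, and divide the rest into batches of size $\lceil4m/\alpha\rceil$.
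We maintain disjoint subsets of $\Rbb^d$, called \emph{cells}, and process them in parallel.
Each cell has its own linear coordinates, which its pieces inherit.
There are two basic operations.

\begin{itemize}
\item To \emph{draw} from a cell, open a new batch, common to all cells, and take its first $m$ points $z_1,\ldots,z_m$ in the cell.
Write $\widehat M=m^{-1}\sum_jz_jz_j^T$.
If there are fewer than $m$ such points, delete the cell.

\item To \emph{split} a cell by a map $F$ into a Euclidean space with radius $s$, first draw from it.
Call $z_j$ heavy if $\|F(z_i)-F(z_j)\|\le2s$ for at least $\alpha m/4$ indices $i$.
Form the union of the closed balls of radius $2s$ around $F(z_j)$ for heavy $z_j$.
Replace the cell by its intersections with the preimages of the connected components of this union.
\end{itemize}

To start, draw from $\Rbb^d$, change coordinates by $x\mapsto\widehat M^{-1/2}x$, and take the single cell $\{\|x\|^2\le D\}$.
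Then perform $L^2$ rounds of the following three steps on every cell.

\paragraph{Step 1 (standardization).}
Draw, and change coordinates by $x\mapsto(\widehat M+I/16)^{-1/2}x$.
Remove the points with $\|x\|^2>D$ from the cell.

\paragraph{Step 2 (separation by shape).}
Draw reference points $z_1,\ldots,z_m$, and remove all $x$ with $\max_j(x^Tz_j)^2>H$.
Let $V$ be the span of the matrices $z_jz_j^T$, with the Frobenius inner product.
Repeat the following $L$ times, doing nothing once $V=\{0\}$.
Let $F(x)$ be the orthogonal projection of $xx^T$ on $V$, and split by $F$ with radius $L^2\sqrt{\dim V}$.
From each piece, draw $z'_1,\ldots,z'_m$ and form the operator
\[
 \widehat K=\frac1m\sum_{j=1}^{m/2}\bigl(F(z'_{2j})-F(z'_{2j-1})\bigr)^{\otimes2}
\]
on $V$.
For that piece, replace $V$ by the span of the eigenvectors of $\widehat K$ with eigenvalues above $L^6$.

\paragraph{Step 3 (separation by distance).}
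Draw $N$ times from the cell, obtaining $\widehat M_0,\ldots,\widehat M_{N-1}$.
Put
\[
 B_0=0,\qquad B_{i+1}=(I-\eta\widehat M_i)B_i+\eta I .
\]
Then remove all $x$ such that $(z^TB_ix)^2>H$ for some $i<N$ and some point $z$ used in $\widehat M_i$.
Split by $F(x)=x^TB_Nx$ with radius $L^4\sqrt d$.

\paragraph{Selection.}
After the last round, one cell is chosen by either of two rules.
Determinants and volumes are compared in common coordinates.
\begin{enumerate}
\item[(a)] Draw from each cell, and choose the cell with the smallest $|\det(z_1,\ldots,z_d)|$.
\item[(b)] Draw from each cell, delete it unless $\widehat M\preceq3LI$, and put $\widehat R=\varphi(\widehat M)$.
Draw again, and let $a$ be the $(m/2)$th smallest value of $z_j^T\widehat Rz_j$.
Choose the cell for which $\{x^T\widehat Rx\le a\}$ has the smallest volume.
\end{enumerate}

At most $3L^5$ batches are used, and they fit in one half of the sample.
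Since the cells are disjoint, at most $5/\alpha$ of them survive each draw.
Membership in a cell is needed only for the observed points.
Thus, at the sample sizes considered below, the procedure uses $n^{O(1)}$ arithmetic operations and eigendecompositions, with an absolute exponent.
The set $\widehat{\mathcal I}$ is invariant under affine transformations of the data.

\subsection{Theoretical Properties of Estimators}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property.
In the model \eqref{eq:model}, let $p_0$ be log-concave and let $w$ satisfy \eqref{eq:R} and \eqref{eq:E}.
If
\[
 n\ge L^Cd\qquad\text{and}\qquad\Delta\ge L^C\sqrt d,
\]
then the procedure with rule \textup{(a)} returns $\widehat{\mathcal I}=\mathcal I$ with probability at least $1-3\delta$.
\end{theorem}

On this event, every statistic computed from the accepted points equals its oracle version.
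In particular, $n\widehat c$ equals the binomial count $|\mathcal I|$.
For a normal target, the sample mean and covariance of the accepted points are the maximum likelihood estimates from the inliers.
Their errors in Mahalanobis norm and relative spectral norm are $O_p(\sqrt{d/(c_0n)})$, with no term due to the outliers.

The proof is in Appendices~\ref{app:prelim}--\ref{app:main}.
It follows the cell that contains the target.
Step 2 makes the \emph{population} second moment matrix $M$ of this cell agree with that of the target, eventually up to a squared Frobenius error of $\widetilde O(\sqrt d)$.
The corresponding error of a sample covariance is $d^2/n$, which is much larger.
Step 3 nevertheless evaluates $x^T\varphi(M)x$ to within $\widetilde O(\sqrt d)$ for almost all retained $x$, and so confines the cell to a small ellipsoid.
Both steps are biased by rare, nearly parallel pairs of points.
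Condition \eqref{eq:E} bounds this bias by $\widetilde O(d/n)$ times the excess logarithmic volume of the previous ellipsoid.
This gives a contraction over the rounds.

If only the overlap $\varepsilon_\gamma$ is small, we have the following result.

\begin{theorem}
\label{thm:overlap}
There is an absolute constant $C$ with the following property.
In the model \eqref{eq:model}, let $p_0$ be log-concave, let $w$ satisfy \eqref{eq:R}, and let $n\ge L^Cd$.
Suppose that $\varepsilon_\gamma\le\alpha/C$ for some
\[
 0<\gamma\le L^{-C}\min\{d^{-1/2},\,n/d^2\}.
\]
Then, with probability at least $1-2\delta$, the procedure with rule \textup{(b)} satisfies
\[
 \mathcal I\subset\widehat{\mathcal I},\qquad
 |\widehat{\mathcal I}\setminus\mathcal I|\le C\{\varepsilon_\gamma n+\log(1/\delta)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.
Up to the factor $L^C$, the two restrictions on $\gamma$ are those that Section~\ref{sec:scores} found for the scores themselves.

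The next theorem shows that the orders in Theorem~\ref{thm:main} cannot be improved, even with unlimited computation.
It is proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $c_0=1/2$ and $\kappa=e^5\sqrt{nd/\delta}$.
\begin{enumerate}
\item For all large $d$ and $p_0=N_d(0,I)$, there is a density $w$ that satisfies \eqref{eq:R} and \eqref{eq:E} with $\Delta=\sqrt d$ for every $n$, and for which every procedure has $\E|\widehat{\mathcal I}\triangle\mathcal I|\ge n/40$.
\item Let $n\le d/2$.
For every procedure, the supremum of $\E|\widehat{\mathcal I}\triangle\mathcal I|$ over normal densities $p_0,w$ satisfying \eqref{eq:R} and \eqref{eq:E} with $\Delta=d$ is at least $n/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some dependence on $\kappa$ is to be expected.
Without it, the whole entropy gap could come from one direction, and the task would be to find a hyperplane close to the inliers.
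This resembles the planted sparse vector problem, for which low-degree methods need about $d^2$ samples \cite{MW}.
We do not prove a hardness result of this kind.
\end{remark}

\section{Regression Problems}
\label{sec:regression}

The experiments in \cite{KF} include outliers in both the independent variable $x$ and the dependent variable $y$.
Theorem~\ref{thm:main} gives a guarantee for this situation in high dimensions.
Let $(x,y)\in\Rbb^{d-1}\times\Rbb$ have density
\[
 c_0\,q_0(x)\,\frac1\sigma s\!\left(\frac{y-\beta_0-\beta^Tx}{\sigma}\right)+(1-c_0)w(x,y),
\]
where $q_0$ and $s$ are unknown log-concave densities, and $s$ has mean zero and variance one.
If $q$ is the marginal density of $x$, the conditional inlier probability is $c_0(x)=c_0q_0(x)/q(x)$.
The contamination is therefore heterogeneous, with expected ratio $1-\int c_0(x)q(x)dx=1-c_0$.
The clean joint density is log-concave, so we obtain the following.

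\begin{corollary}
If $w(x,y)$ and $n$ satisfy the assumptions of Theorem~\ref{thm:main}, then with probability at least $1-3\delta$ least squares on the accepted pairs equals least squares on the clean pairs, and $1-\widehat c$ is the realized fraction of outliers.
\end{corollary}

When every coordinate of an outlier is resampled with a much larger variance, as in those experiments, the entropy gap grows linearly with $d$.
Contamination of $y$ alone is not covered, because one coordinate can contribute only about $\log\kappa$ to the gap.

\section{Conclusion}
\label{sec:conclusion}

When outliers are more diffuse than a log-concave target by an entropy gap of $\widetilde O(\sqrt d)$, they can be identified exactly in polynomial time from $\widetilde O(d)$ samples, even if they form a large majority.
Both orders are necessary up to logarithmic factors.
In this setting, efficient computation therefore costs no polynomial factor in the dimension.

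The powers of $L$ in our bounds are large and have not been optimized, and we make no claim about performance in moderate dimensions.
It would be useful to have a version that reuses its samples.
The best dependence on $\alpha$ and $\log\kappa$ also remains open.

\appendix

\section{Proof of Proposition~\ref{prop:nomin}}
\label{app:nomin}

Put $a=\gamma/\{2(1+\gamma)\}$ and $\Omega=\Sigma^{-1}$.
Minimizing the pseudo-spherical score is equivalent to maximizing
\[
 \log\sum_i\exp\{-\gamma(x_i-\mu)^T\Omega(x_i-\mu)/2\}+a\log\det\Omega .
\]
At a local maximum, let $\omega_i$ be the summands normalized to sum to one, and put $y_i=\sqrt{1+\gamma}\,\Omega^{1/2}(x_i-\mu)$.
For symmetric $U$, replacing $\Omega$ by $\Omega^{1/2}(I+tU)\Omega^{1/2}$ changes the objective by
\[
 \log\sum_i\omega_i\exp(-at\,y_i^TUy_i)+a\log\det(I+tU).
\]
The first two derivatives at $t=0$ give $\sum_i\omega_iy_iy_i^T=I$ and $\Var_\omega(y^TUy)\le\|U\|_F^2/a$.
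The covariance operator of $yy^T$ under $\omega$ thus has norm at most $1/a$.
Its rank is at most $n-1$, and its trace is $\sum_i\omega_i\|y_i\|^4-d\ge d^2-d$.
Hence $n-1\ge a(d^2-d)$.

At a local minimum of the density-power score with $c<1$, differentiation in $c$ gives $c=c(\theta):=\<\widetilde pp_\theta^\gamma\>/\<p_\theta^{1+\gamma}\>$.
As observed in \cite{KF},
\[
 S_{\mathrm{power}}(\widetilde p,c(\theta)p_\theta)=-(-S_{\mathrm{sphere}}(\widetilde p,p_\theta))^{1+\gamma}.
\]
Since $c(\theta)$ is continuous, $\theta$ is then a local minimum of the pseudo-spherical score.
\qed

\section{Preliminaries}
\label{app:prelim}

We analyze the construction from one half of the sample.
The notation $a\lesssim b$ means $a\le L^Cb$ for an absolute constant $C$.
The constants in Theorems~\ref{thm:main} and~\ref{thm:overlap} are chosen last.
We may therefore assume that $m/d$ exceeds any required fixed power of $L$.

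Put $\zeta=e^{-10\ell}$.
``With high probability'' means with conditional probability at least $1-n^3\zeta$ given the earlier batches.
Fewer than $n$ such statements are used, so their total failure probability is at most $\delta/4$ for each half.

\paragraph{Range.}
Let $\mathcal R$ be the event that $\|x_i-\mu_0\|_{\Sigma_0}\le e^{6\ell}$ for all $i$.
By \eqref{eq:R} and Markov's inequality, it has probability at least $1-\delta-\zeta$.
We bound the probability that $\mathcal R$ holds and the procedure fails.
We condition on the observation chosen as the origin, and may assume that it satisfies this bound.
Define
\[
 M_0=\int xx^TdP_0,\qquad M_A=\frac1{P(A)}\int_Axx^TdP .
\]
These matrices are always expressed in the current coordinates.
Then
\begin{align}
\label{eq:det}
 \Sigma_0\preceq M_0,\qquad \det M_0\le2e^{12\ell}\det\Sigma_0 .
\end{align}
On $\mathcal R$, every observation satisfies $zz^T\preceq4e^{12\ell}M_0$.
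In the original coordinates, each norm used by the procedure is $\|\cdot\|_\Gamma$, where $\Gamma$ starts as some $\widehat M$ and is updated by $\Gamma\leftarrow\widehat M+\Gamma/16$.
Hence $\Gamma\preceq5e^{12\ell}M_0$.
It follows that, on $\mathcal R$,
\begin{align}
\label{eq:floor}
 M_0\succeq2^{-L}I\quad\text{in the coordinates of every cell.}
\end{align}

\paragraph{Concentration of the target.}
An isotropic log-concave measure has Poincar\'e constant at most $C\log d$ \cite{Klartag}.
For symmetric $U$, this gives
\[
 \Var_{P_0}(x^TUx)\le C\log d\cdot\tr(\Sigma_0UM_0U)\le C\log d\,\|M_0^{1/2}UM_0^{1/2}\|_F^2 .
\]
Under a log-concave measure, a quadratic polynomial satisfies $\|f\|_s\le Cs^2\|f\|_2$ for $s\ge2$ \cite{CW}.
Taking $s=20\ell$, we obtain
\begin{align}
\label{eq:conc}
 P_0\bigl\{|x^TUx-\tr(UM_0)|>L\|M_0^{1/2}UM_0^{1/2}\|_F\bigr\}\le\zeta^2 .
\end{align}
In particular, if $U\succeq0$, then $x^TUx\le2L\tr(UM_0)$ outside a set of $P_0$-measure $\zeta^2$.

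Call a set $A$ \emph{faithful} if $P_0(A)\ge1-n\zeta$.
Then $P(A)\ge\alpha/2$, and the variance bound and the Cauchy--Schwarz inequality give
\begin{align}
\label{eq:trunc}
 (1-n^{-3})M_0\preceq\int_Axx^TdP_0\preceq M_0 .
\end{align}
We shall follow a nested sequence of cells in which each operation removes $P_0$-measure at most $\zeta$.
There are fewer than $n$ operations, so these cells are faithful.
With high probability a draw from a faithful cell $A$ succeeds, and it then gives $m$ independent points from $P(\cdot\mid A)$.

\paragraph{Sums of matrices.}
Let $Y_j$ be independent positive semidefinite matrices of order at most $n$ with $\|Y_j\|\le b$.
Put $Y=\sum_jY_j$, and let $\tau\ge Lb$.
With probability at least $1-\zeta$,
\begin{align}
\label{eq:chernoff}
 \tfrac12(\E Y+\tau I)\preceq Y+\tau I\preceq2(\E Y+\tau I).
\end{align}
This is the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}, applied after writing $\tau I$ as a sum of deterministic terms of norm at most $b$ and conjugating by $(\E Y+\tau I)^{-1/2}$.

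\begin{lemma}[Splitting]
\label{lem:split}
On each piece of a split with radius $s$, the image of $F$ has diameter at most $Ls$.
If the cell is faithful and $P_0\{\|F(x)-f\|>s\}\le\zeta$ for some point $f$, then with high probability one piece contains all points of the cell with $\|F(x)-f\|\le s$.
\end{lemma}

\begin{proof}
A maximal family of heavy points whose images are more than $4s$ apart has at most $4/\alpha$ members.
The union of balls is therefore covered by at most $4/\alpha$ balls of radius $6s$.
Each connected component has diameter at most $48s/\alpha\le Ls$.

Under the additional assumptions, the ball of radius $s$ around $f$ has conditional probability at least $\alpha/2$.
With high probability it contains the images of at least $\alpha m/4$ drawn points.
Any one of these points is heavy, and its ball of radius $2s$ contains the ball around $f$.
\end{proof}

\begin{lemma}[Standardization]
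\label{lem:standard}
With high probability, the initialization and Step 1 each remove $P_0$-measure at most $\zeta$ from the faithful cell.
After Step 1, every faithful subset $A$ of this cell satisfies
\begin{align}
\label{eq:standard}
 M_0\preceq LI,\qquad M_A\preceq LI,\qquad \|x\|^2\le D\ \text{ on }A .
\end{align}
\end{lemma}

\begin{proof}
For the initialization, work in coordinates with $M_0=I$.
Apply \eqref{eq:chernoff} with $\tau=\alpha/4$ to the terms of $\widehat M$ that come from inliers with $\|z\|^2\le2Ld$.
Their sum has expectation at least $\alpha I/2$ by \eqref{eq:trunc}, so $\widehat M\succeq\alpha I/8$.
After the change of coordinates, $M_0\preceq LI$.

In Step 1, the incoming cell $A^-$ lies in $\{\|x\|^2\le D\}$.
So \eqref{eq:chernoff} applies with $\tau=1/16$ and gives
\begin{align}
\label{eq:whiten}
 \tfrac12(M_{A^-}+I/16)\preceq\widehat M+I/16\preceq2(M_{A^-}+I/16).
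\end{align}
In the new coordinates, $M_{A^-}\preceq2I$.
Hence $M_A\preceq(4/\alpha)I$ for faithful $A\subset A^-$, and $M_0\preceq(4/\alpha)I$ by \eqref{eq:trunc}.
In both cases, \eqref{eq:conc} gives $P_0\{\|x\|^2>D\}\le\zeta^2$.
\end{proof}

\section{Analysis of One Round}
\label{app:round}

Let $A_1$ be the faithful cell after Step 1.
Two numbers measure the state of the procedure.
The first is
\[
 J=\sum_{i=1}^dj(\lambda_i),\qquad
 j(\lambda)=\min\{k\in\{0,1,\ldots\}:2^k\lambda\ge1/4\},
\]
where $\lambda_1\le\cdots\le\lambda_d$ are the eigenvalues of $M_0$.
On $\mathcal R$, each $j(\lambda_i)$ is at most $L$ by \eqref{eq:floor}.
The second is the least $G\ge1$ such that
\[
 P\{x\in A_1:(u^Tx)^2>G\}\le2\zeta\quad\text{for every unit vector }u .
\]
Always $G\le D$.
We put
\[
 \rho=\sqrt d+dG/m,\qquad \Psi(R)=\tr(RM_0)-\log\det(RM_0)-d\quad(R\succ0).
\]

Let $Q=P(\cdot\mid A)$ for a faithful $A\subset A_1$, and let $E$ be a set with $Q(E)\le L/m$.
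For a unit vector $u$, we have $\int_E(u^Tz)^2dQ\le GL/m+4D\zeta/\alpha\le2GL/m$.
By the Cauchy--Schwarz inequality, for all vectors $u$ and $v$,
\begin{align}
\label{eq:rare}
 \int_E|u^Tz|\,|v^Tz|\,dQ(z)\le\frac{2GL}{m}\|u\|\|v\| .
\end{align}

\begin{lemma}[Step 2]
\label{lem:shape}
With high probability, Step 2 produces a faithful cell $A_2$ such that, simultaneously for all faithful $A\subset A_2$,
\[
 \|M_A-M_0\|_F^2\lesssim\rho .
\]
\end{lemma}

\begin{proof}
Put $Q=P(\cdot\mid A_1)$, and let $z_1,\ldots,z_m$ be the reference points.
Let $A^\circ$ be the part of $A_1$ where $\max_j(x^Tz_j)^2\le H$.
By \eqref{eq:conc} and \eqref{eq:standard}, $P_0(A_1\setminus A^\circ)\le m\zeta^2\le\zeta$.

\emph{Control in the span of the reference points.}
Let $V_0\supset V_1\supset\cdots$ be the successive spaces along the faithful cells, with dimensions $k_i\le m$.
Apply \eqref{eq:conc} to an orthonormal basis of $V_i$.
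Outside a set of $P_0$-measure $\zeta$, the projection of $xx^T-M_0$ on $V_i$ has norm at most $L^2\sqrt{k_i}$.
Lemma~\ref{lem:split} gives a faithful piece $A^{(i)}$ on which $F$ has diameter at most $L^3\sqrt{k_i}$.
Thus $\tr\widehat K\le L^6k_i/2$ and $k_{i+1}\le k_i/2$.
In particular, $V_L=\{0\}$.

The mean of $\widehat K$ is the covariance $K$ of $F$ under $P(\cdot\mid A^{(i)})$, and its terms have norm at most $L^6$.
By \eqref{eq:chernoff}, $K\preceq2\widehat K+L^7I$.
Hence
\begin{align}
\label{eq:var}
 \Var(x^TUx\mid A^{(i)})\le2L^7\|U\|_F^2\qquad(U\in V_i\cap V_{i+1}^\perp).
\end{align}

Let $A_2$ be the last of these cells, and let $A\subset A_2$ be faithful.
Put
\[
 \Xi=M_A-\frac1{P_0(A)}\int_Axx^TdP_0 .
\]
By \eqref{eq:trunc}, $\|\Xi-(M_A-M_0)\|_F\le1$, so it suffices to bound $\Xi$.
Both $P(\cdot\mid A)$ and $P_0(\cdot\mid A)$ have density at most $2/\alpha$ with respect to $P(\cdot\mid A^{(i)})$.
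By \eqref{eq:var} and the Cauchy--Schwarz inequality, the projection of $\Xi$ on $V_i\cap V_{i+1}^\perp$ has norm $\lesssim1$.
Summing over $i<L$, the same holds for its projection on $V_0$.

By \eqref{eq:chernoff}, $m^{-1}\sum_jz_jz_j^T\preceq3LI$ with high probability.
For any choice of signs, the matrix $m^{-1}\sum_j\pm z_jz_j^T$ then lies in $V_0$ and has spectral norm at most $3L$.
Its Frobenius norm is at most $3L\sqrt d$.
Therefore
\begin{align}
\label{eq:insample}
 \frac1m\sum_j|z_j^T\Xi z_j|\lesssim\sqrt d .
\end{align}

\emph{Passage to the population.}
The matrix $\Xi$ depends on the reference points, so we need a uniform bound.
For measurable $f$ with $|f|\le L$, define
\[
 g_f(z)=\int f(x)k(x,z)\,dQ(x),\qquad k(x,z)=\min\{(x^Tz)^2,H\}.
\]
Let $\epsilon_j$ be independent random signs.
Symmetrization and the contraction inequality \cite[Chapter~4]{LT} give
\begin{align*}
 \E\sup_f\Bigl\{\int|g_f|\,dQ-\frac1m\sum_j|g_f(z_j)|\Bigr\}
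 &\le2\,\E\sup_f\frac1m\sum_j\epsilon_jg_f(z_j)\\
 &=2L\,\E\int\Bigl|\frac1m\sum_j\epsilon_jk(x,z_j)\Bigr|\,dQ(x)
 \le\frac{2LH}{\sqrt m}.
\end{align*}
Changing one $z_j$ changes the first supremum by at most $LH/m$.
By the bounded differences inequality, with high probability that supremum is $\lesssim d/\sqrt m\le\sqrt d$.

Now $\Xi=\int f(x)xx^TdQ(x)$ for a function $f$ that is supported in $A^\circ$ and satisfies $|f|\le2/\alpha\le L$.
For this $f$, the definition of $A^\circ$ gives $g_f(z_j)=z_j^T\Xi z_j$.
Thus \eqref{eq:insample} yields $\int|g_f|\,dQ\lesssim\sqrt d$.

\emph{Removal of the truncation.}
Put $E_x=\{z:(x^Tz)^2>H\}$.
A fixed $x$ with $Q(E_x)>L/m$ belongs to $A^\circ$ with probability at most $e^{-L}\le\zeta^2$.
By Fubini's theorem and Markov's inequality, with high probability the set of such $x$ in $A^\circ$ has $P$-measure at most $\zeta$.
For the other $x$, use \eqref{eq:rare} with $u=v=x$.
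We obtain
\[
 \int|z^T\Xi z-g_f(z)|\,dQ(z)
 \le L\int_{A^\circ}\int_{E_x}(x^Tz)^2dQ(z)\,dQ(x)\lesssim dG/m+1 .
\]
Finally,
\[
 \|\Xi\|_F^2=\int f(z)\,z^T\Xi z\,dQ(z)\le L\int|z^T\Xi z|\,dQ(z)\lesssim\rho .
\]
None of the events used above depends on $A$.
\end{proof}

\begin{lemma}
\label{lem:inverse}
Let $0\preceq M\preceq3LI$ and $R=\varphi(M)$.
Then $\eta I\preceq R\preceq L^2I$, and on $\mathcal R$,
\[
 \Psi(R)\lesssim1+J+\|M-M_0\|_F^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $0\preceq I-\eta M\preceq I$.
By \eqref{eq:floor}, the eigenvalues $\xi$ of $R^{1/2}M_0R^{1/2}$ are at least $\eta2^{-L}$.
On this range, $\xi-1-\log\xi\le4L(\xi-1)^2$.
Since $R^{1/2}MR^{1/2}=I-(I-\eta M)^N$, we get
\[
 \Psi(R)\lesssim\|(I-\eta M)^N\|_F^2+\|M-M_0\|_F^2 .
\]
The eigenvalues of $M$ that are at least $1/8$ contribute at most $de^{-L^2/12}\le1$ in total to the first term.
Each other eigenvalue contributes at most one.
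At most $J$ eigenvalues of $M_0$ are below $1/4$.
By the Hoffman--Wielandt inequality, at most $J+64\|M-M_0\|_F^2$ eigenvalues of $M$ are below $1/8$.
\end{proof}

\begin{lemma}[Step 3]
\label{lem:distance}
Put $R=\varphi(M_{A_2})$.
With high probability, Step 3 produces a faithful cell $A_3$ such that, for some $0\le t\lesssim\rho$,
\[
 P\{x\in A_3:x^TRx>\tr(RM_0)+t\}\le\zeta .
\]
On $\mathcal R$, we also have $\Psi(R)\lesssim J+\rho$.
\end{lemma}

\begin{proof}
The bound on $\Psi(R)$ follows from Lemmas~\ref{lem:shape} and~\ref{lem:inverse}.
Write $M=M_{A_2}$ and $Q=P(\cdot\mid A_2)$.
By \eqref{eq:chernoff}, with high probability all $\widehat M_i\preceq3LI$, and then all $\|B_i\|\le L^2$.
There are at most $n$ conditions $(z^TB_ix)^2\le H$.
By \eqref{eq:conc}, each removes $P_0$-measure at most $\zeta^2$.
Also, \eqref{eq:conc} applied to the symmetric part of $B_N$ gives
\[
 P_0\{|x^TB_Nx-\tr(B_NM_0)|>L^4\sqrt d\}\le\zeta^2 .
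\]
Lemma~\ref{lem:split} thus gives a faithful cell $A_3$ on which $x^TB_Nx$ varies by at most $L^5\sqrt d$.

Fix $x\in A_2$, and put $v_i=B_ix$ and $u_i=(I-\eta M)^{N-1-i}x$.
The recursion can be written as $v_{i+1}=(I-\eta M)v_i+\eta x+\eta(M-\widehat M_i)v_i$, so
\begin{align}
\label{eq:unroll}
 x^TB_Nx-x^TRx=\eta\sum_{i=0}^{N-1}u_i^T(M-\widehat M_i)v_i .
\end{align}
Consider the $i$th term, conditionally on earlier draws for which $\|B_i\|\le L^2$.
Then $u_i$ and $v_i$ are fixed vectors of norm $\lesssim\sqrt d$.
Let $E=\{z:(v_i^Tz)^2>H\}$.
If $Q(E)>L/m$, then $x$ is retained with probability at most $e^{-L}$.
Otherwise, put
\[
 Y(z)=(u_i^Tz)(v_i^Tz)\mathbf 1[z\notin E].
\]
By \eqref{eq:rare}, $|\E_QY-u_i^TMv_i|\lesssim dG/m$.
Moreover,
\[
 |Y|\le D\sqrt H\lesssim d^{3/2},\qquad \E_QY^2\le H\,u_i^TMu_i\lesssim d^2 .
\]
By Bernstein's inequality, except with probability $e^{-L}$, the sample mean of $Y$ differs from $\E_QY$ by $\lesssim d/\sqrt m+d^{3/2}/m\le2\sqrt d$.
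If $x$ is retained, this sample mean equals $u_i^T\widehat M_iv_i$.

Thus there is $t_1\lesssim\rho$ with the following property.
For each fixed $x$, the probability that all $\|B_i\|\le L^2$, that $x$ is retained, and that \eqref{eq:unroll} exceeds $t_1$ in absolute value is at most $Ne^{-L}\le\zeta^2$.
By Fubini's theorem and Markov's inequality, with high probability $|x^TB_Nx-x^TRx|\le t_1$ on $A_3$, outside a set of $P$-measure $\zeta$.

On the remaining part of $A_3$, the function $x^TRx$ varies by at most $2t_1+L^5\sqrt d$.
This part has $P_0$-measure greater than $1/2$.
By \eqref{eq:conc}, it contains a point with $x^TRx\le\tr(RM_0)+L^4\sqrt d$.
The claim follows with $t=2t_1+2L^5\sqrt d$.
\end{proof}

So far the entropy gap has not been used.
It enters through the bound
\begin{align}
\label{eq:density}
 w\le\bar w:=e^{-\Delta/2}\det(2\pi eM_0)^{-1/2},\qquad\Delta\ge0,
\end{align}
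which is invariant under linear changes of coordinates.
For every $R\succ0$ and every real $a$, it implies
\begin{align}
\label{eq:volume}
 W\{x^TRx\le a\}\le e^{a/2}\bar w\int e^{-x^TRx/2}dx
 =\exp\Bigl\{\frac{a-d-\log\det(RM_0)-\Delta}2\Bigr\}.
\end{align}

\begin{lemma}[Progress]
\label{lem:progress}
Let $J'$ and $G'$ be the values in the next round.
On $\mathcal R$ and the events above,
\[
 J'\le(1-1/L)J+L^C\rho .
\]
If \eqref{eq:density} holds, then also $G'\le L^C(J+\rho)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shape}, the number $r$ of eigenvalues of $M_{A_3}-M_0$ above $1/16$ satisfies $r\lesssim\rho$.
Let $\Gamma=\widehat M+I/16$ be the matrix used in the next Step 1.
By \eqref{eq:whiten}, $u^T\Gamma u\le u^T(2M_0+I/4)u$ on a subspace of codimension $r$.
By the minimax principle, the increasingly ordered eigenvalues of $\Gamma^{-1/2}M_0\Gamma^{-1/2}$ satisfy
\[
 \lambda'_{i+r}\ge\frac{\lambda_i}{2\lambda_i+1/4}\ge\min\{2\lambda_i,1/4\}
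 \qquad(1\le i\le d-r).
\]
Hence $j(\lambda'_{i+r})\le\max\{j(\lambda_i)-1,0\}\le(1-1/L)j(\lambda_i)$.
The other $r$ eigenvalues contribute at most $rL$ to $J'$.
This proves the first claim.

For the second, take $R$ and $t$ from Lemma~\ref{lem:distance}, and put $y=\Psi(R)+t+L$.
For a unit vector $b$, let $R_b=R^{1/2}(I-bb^T/2)R^{1/2}$, so that $\det R_b=\frac12\det R$.
If $x^TRx\le\tr(RM_0)+t$ and $(b^TR^{1/2}x)^2>2y$, then $x^TR_bx\le\tr(RM_0)+t-y$.
By \eqref{eq:volume}, the set of such $x$ has $W$-measure at most $\sqrt2e^{-L/2}\le\zeta^2$.

Since $\Gamma\succeq I/16$ and $R\succeq\eta I$, a unit linear functional in the new coordinates has the form $\lambda\,b^TR^{1/2}x$ with $\lambda^2\le48L$.
Under $P_0$, its square exceeds $2L^2$ with probability at most $\zeta^2$.
Adding the exceptional set of Lemma~\ref{lem:distance}, we conclude that $G'\le96Ly+2L^2\lesssim J+\rho$.
\end{proof}

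\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:overlap}}
\label{app:main}

Let $A^*$ be the faithful cell after the last round.
Every other cell $A$ is disjoint from $A^*$, so $P_0(A)\le n\zeta$.
With high probability, all cells with $P(A)<\alpha/8$ are deleted at the next draw.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $w$ by its conditional density on $\{w\le e^{-h_0-\Delta}\}$.
By \eqref{eq:E}, the two samples can be coupled to agree with probability at least $1-\delta$.
The new density is at most $2e^{-h_0-\Delta}$.
Since $\Delta\ge L$, \eqref{eq:det} gives \eqref{eq:density}.

\emph{Contraction.}
By Lemma~\ref{lem:progress}, there is a fixed power $\Lambda\ge1$ of $L$ such that, in every round,
\[
 J'\le(1-1/L)J+\Lambda(\sqrt d+dG/m),\qquad G'\le\Lambda(J+\sqrt d+dG/m).
\]
Put $Z=J+G/(2L\Lambda)$.
We may assume $m\ge8L\Lambda^2d$, and then
\[
 Z'\le\Bigl(1-\frac1{2L}\Bigr)J+2\Lambda\sqrt d+\frac{2\Lambda dG}m
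 \le\Bigl(1-\frac1{2L}\Bigr)Z+2\Lambda\sqrt d .
\]
Initially $Z\le Ld+D\le n$.
In round $L^2$ we therefore have $Z\le1+4L\Lambda\sqrt d$, and hence $J+\rho\lesssim\sqrt d$.
Lemma~\ref{lem:distance} and \eqref{eq:volume} give
\[
 (1-c_0)W(A^*)\le\zeta+\exp\{(\Psi(R)+t-\Delta)/2\}\le2\zeta
\]
if the constant in the theorem is large enough.
Also $P_0(A^*)\ge1-n\zeta$.
With high probability, the points that fall in $A^*$ are thus exactly the inliers, both in the selection batch and in the other half of the sample.

\emph{Selection.}
For independent $z_1,\ldots,z_d$ from $p_0$, expansion of the determinant gives $\E\det(z_1,\ldots,z_d)^2=d!\det M_0$.
With high probability, the squared determinant for $A^*$ is therefore at most $d!\det M_0/\zeta$.

Any other cell with $P(A)\ge\alpha/8$ has $W(A)\ge\alpha/16$.
Its first $d$ outliers are independent, with density at most $L\bar w$.
We use the following case of the randomized isoperimetric inequality of Paouris and Pivovarov \cite{PP}, obtained by applying it to the image of the cube $[-1,1]^d$ under the matrix $(z_1,\ldots,z_d)$.
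\begin{quote}
Let $z_1,\ldots,z_d$ be independent vectors in $\Rbb^d$ with densities at most $b$.
Let $y_1,\ldots,y_d$ be independent and uniform on the centered ball of volume $1/b$.
Then $|\det(z_1,\ldots,z_d)|$ is stochastically at least as large as $|\det(y_1,\ldots,y_d)|$.
\end{quote}
The unit ball has volume at most $(2\pi e/d)^{d/2}$.
For $b=L\bar w$, the radius $r$ of the ball thus satisfies $r^{2d}\ge d^de^\Delta\det M_0/L^2$.
Write $y_i=rU_i^{1/d}g_i/\|g_i\|$, with $U_i$ uniform on $[0,1]$ and $g_i$ standard normal.
The variable $\det(g_1,\ldots,g_d)^2$ is distributed as a product of independent variables $\chi_1^2,\ldots,\chi_d^2$.
The Chernoff bound gives
\[
 \Pr\{\chi_j^2\le je^{-s}\}\le\exp\{-j(s-1+e^{-s})/2\}\le\exp\{-j\min(s,s^2)/6\},
\]
which is at most $\zeta^2$ for $s=L/\sqrt j$.
Except with probability $(2d+1)\zeta^2$, we therefore have
\[
 \det(g_1,\ldots,g_d)^2\ge d!\,e^{-2L\sqrt d},\qquad
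 \min_iU_i\ge\zeta^2,\qquad \prod_i\|g_i\|^2\le d^d/\zeta^2,
\]
where the last bound is Markov's inequality.
On this event,
\[
 \det(y_1,\ldots,y_d)^2\ge d!\det M_0\cdot\zeta^6L^{-2}e^{\Delta-2L\sqrt d}>d!\det M_0/\zeta .
\]
A union bound over the cells shows that rule (a) selects $A^*$ with high probability.

The coupling, the event $\mathcal R$, and the events for the two halves have total failure probability at most $\delta+(\delta+\zeta)+\delta/2\le3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
For $R\succ0$ and $a>0$, put $\mathcal V(R,a)=d\log(a/d)-\log\det(R\Sigma_0)$.
This is twice the logarithm of the ratio of the volumes of $\{x^TRx\le a\}$ and $\{\|x\|_{\Sigma_0}^2\le d\}$.
By \eqref{eq:det}, for $t\ge0$,
\begin{align}
\label{eq:VPsi}
 \mathcal V(R,\tr(RM_0)+t)\le\Psi(R)+t+L .
\end{align}
Taking $\theta=(0,R^{-1})$ in the definition of $\varepsilon_\gamma$ gives
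\[
 \int e^{-\gamma x^TRx/2}dW\le\varepsilon_\gamma(1+\gamma)^{-d/2}\det(R\Sigma_0)^{-\gamma/(2+2\gamma)} .
\]
Rescale $R$ so that $a=d$, and apply Markov's inequality.
Since $\gamma^2d\le1$,
\begin{align}
\label{eq:overlapball}
 \mathcal V(R,a)\le1/\gamma\quad\Longrightarrow\quad
 W\{x^TRx\le a\}\le\varepsilon_\gamma e^{\gamma^2d/4+1/2}\le3\varepsilon_\gamma .
\end{align}

Put $\rho_*=\sqrt d+d^2/n$.
Since $G\le D$, we have $\rho\lesssim\rho_*$ in every round.
The first part of Lemma~\ref{lem:progress} gives $J\lesssim\rho_*$ in the last round.
By the assumption on $\gamma$, we may assume that $1/\gamma$ exceeds any required fixed power of $L$ times $\rho_*$.
Lemma~\ref{lem:distance}, \eqref{eq:VPsi} and \eqref{eq:overlapball} then give
\begin{align}
\label{eq:leak}
 (1-c_0)W(A^*)\le3\varepsilon_\gamma+\zeta .
\end{align}

Consider rule (b) on $A^*$.
With high probability $\widehat M\preceq3LI$, by \eqref{eq:chernoff}.
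Since $\|zz^T\|_F\le D$, we have $\E\|\widehat M-M_{A^*}\|_F\le D/\sqrt m$.
The bounded differences inequality then gives $\|\widehat M-M_{A^*}\|_F^2\lesssim d^2/m$ with high probability.
By Lemmas~\ref{lem:shape} and~\ref{lem:inverse}, $\Psi(\widehat R)\lesssim\rho_*$.
By \eqref{eq:leak}, the inliers carry at least three quarters of $P(A^*)$.
So \eqref{eq:conc} gives $a\le\tr(\widehat RM_0)+L^4\sqrt d$ with high probability, and $\mathcal V(\widehat R,a)\le1/\gamma$ by \eqref{eq:VPsi}.

For any other surviving cell $A$, the Dvoretzky--Kiefer--Wolfowitz inequality shows that, with high probability, its ellipsoid has probability at least $1/4$ under $P(\cdot\mid A)$.
The ellipsoid then has $W$-measure at least $\alpha/32-n\zeta>3\varepsilon_\gamma$.
By \eqref{eq:overlapball}, it has $\mathcal V>1/\gamma$.
Hence rule (b) selects $A^*$.

With high probability, all inliers of the other half fall in $A^*$.
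Given $A^*$, the number of outliers of that half in $A^*$ is binomial, with mean at most $n(3\varepsilon_\gamma+\zeta)$.
Bernstein's inequality, with failure probability $\delta/8$ for each half, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of the first statement]
Let $E=\{\|x\|^2\ge d+2\sqrt d+6\}$.
By the central limit theorem, $P_0(E)$ tends to the standard normal tail probability at $\sqrt2$, which exceeds $0.07$.
Thus $P_0(E)\ge1/20>e^{-3}$ for large $d$.
Let $w$ be $p_0$ conditioned on $E$.
Since $p_0\le e^{-h_0-\sqrt d-3}$ on $E$, condition \eqref{eq:E} holds with $\Delta=\sqrt d$.
Since $\E_W\|x\|^2\le20d$, condition \eqref{eq:R} holds by Markov's inequality.
Even when $p_0$ and $w$ are known, the Bayes error for each label is $\frac12\<\min(p_0,w)\>=P_0(E)/2\ge1/40$.
\end{proof}

\begin{proof}[Proof of the second statement]
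Let $r=\lfloor d/2\rfloor$ and $\epsilon>0$, and let $O$ be a uniformly distributed orthogonal matrix.
Take centered normal densities $p_0$ and $w$ with covariances
\[
 O\,\mathrm{diag}(I_{d-r},\epsilon^2I_r)\,O^T,\qquad
 O\,\mathrm{diag}(I_{d-r},e^{10}\epsilon^2I_r)\,O^T .
\]
Then $\sup w=e^{-h_0+d/2-5r}\le e^{-h_0-d}$ and $\E_W\|x\|_{\Sigma_0}^2\le e^{10}d$, so both conditions hold.

After averaging over $O$, the law of the data given the labels is rotation invariant.
The Gram matrix of the data is therefore sufficient for the labels.
It equals $T+\epsilon^2T'$, where the joint law of $T'$ and the labels does not depend on $\epsilon$, and $T$ is an independent $n\times n$ Wishart matrix with $d-r\ge n$ degrees of freedom.
The matrix $T$ has a density, and translation is continuous in $L^1$.
Hence, for every labeling, the law of the Gram matrix converges in total variation to that of $T$ as $\epsilon\to0$.
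The Bayes risk tends to $n/2$.
\end{proof}

\end{document}
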